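# On the Capacity of Heterogeneous Distributed Storage Systems with Fixed Surviving Sets under Random Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benerjee and Gupta expressed the capacity of a heterogeneous distributed storage system with prescribed surviving sets as a minimum over orders of node failure. We determine how far it can be exceeded when nodes fail independently at equal rates and the file must last for a long but finite time. We consider connected systems in which each node has one surviving set, helps as many nodes as it is helped by, and stores $\theta$ times its repair bandwidth. Repair degrees lie between $d$ and $d^2$, with $d$ large. We also assume a growth condition, which holds for rings and for all systems with $d\ge(\ln n)^{200}$.

Let $A$ be the total storage and $A_k$ that of the $k$ smallest nodes. Random linear repair keeps a file of size $(1-\theta/2)A_k-\varepsilon A$ readable from any $k$ nodes for time $\exp(n^{\Omega(1)})$, with high probability. This is sharp for $k=n-1$, and for every $k$ in large systems with equal degrees: a file larger by $2\varepsilon A$ is lost in expected time $O(\log n)$. In these cases the minimum over orders is replaced by the average, and the threshold does not depend on which nodes help which. On a ring of large constant degree with $k=\Theta(n)$, the file is $\Theta(k)$ times the capacity and lasts for time $\exp(\Omega(n))$.

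## I. Introduction

A distributed storage system (DSS) protects a file by replacing failed nodes as they occur. Each replacement downloads data from other nodes, so the file size is limited by both storage and repair bandwidth. Dimakis et al. [2] found the tradeoff between these resources by a min-cut computation. Its endpoints are the minimum storage regenerating (MSR) and minimum bandwidth regenerating (MBR) points.

In the homogeneous model, each of $n$ nodes stores $\alpha$ packets, any $k$ nodes recover the file, and a newcomer takes $\beta$ packets from each of any $d$ nodes. Ernvall et al. [3] allowed unequal nodes. Benerjee and Gupta [1], [4] also prescribed the helpers of each node, called its *surviving sets*, and obtained a capacity formula with its own MSR and MBR points. Ahmad and Wang [5] determined when a choice of helpers improves on the homogeneous tradeoff, and Mazumdar [6] studied exact repair on a fixed graph. These results concern the worst sequence of failures, and the capacity depends strongly on the helper graph.

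Random failures have been studied in other repair models. Elishco and Barg [7] let all $n-1$ nodes help and gain capacity by varying unequal downloads over time. Luby [8] bounds the repair rate of unrestricted repairers. Nguyen et al. [9] and Abdrashitov and Médard [10] study the lifetime of random linear codes when each newcomer contacts a few randomly chosen peers, and [9] obtains lifetimes exponential in the number of peers. These works do not cover fixed surviving sets. There, no fresh choice of helpers mixes the data, and during an exponentially long period every small group of nodes fails in its worst order many times.

In the present work we show that these local events do not accumulate. For the class of systems in Definition 2, we give a file size that survives for a stretched-exponential or exponential time and depends only on the node parameters. We prove a matching converse for $k=n-1$, and for all $k$ in large systems with equal degrees. On a ring this file exceeds the capacity of [1] by a factor $\Theta(k)$, the largest order possible for identical nodes.

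*Organization:* Section II gives the model and Section III states the results. Section IV proves Theorem 4. Section V analyzes the converse and the threshold and supplies the codes. Section VI concludes.

## II. Model

The set of nodes is $V=\{1,\dots,n\}$. Node $v$ stores $\alpha_v>0$ packets and has one surviving set $S_v\subseteq V\setminus\{v\}$ of size $d_v\ge1$. Its *dependents* form the set $D_v=\{w:v\in S_w\}$. When $v$ fails it is replaced at once, using $\beta>0$ packets from each node of $S_v$. Repair is functional. A data collector may contact any $k<n$ nodes.

For a sequence $\pi=(v_1,\dots,v_r)$ of distinct nodes, put
$$\operatorname{cut}(\pi)=\sum_{j=1}^r\min\big\{\alpha_{v_j},\ |S_{v_j}\setminus\{v_1,\dots,v_{j-1}\}|\,\beta\big\}.$$
The capacity of [1] and its averaged form are
$$\mathcal C=\min_{\pi\text{ of length }k}\operatorname{cut}(\pi),\qquad 
\overline{\mathcal C}=\min_{|K|\ge k}\ \frac1{|K|!}\sum_{\pi\text{ an order of }K}\operatorname{cut}(\pi).$$

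We let the nodes fail according to independent Poisson processes $\Pi_v$ of rate one. A *version* of a node is its life between two consecutive failures. The information flow graph has an edge $In\to Out$ of capacity $\alpha_v$ for each version of $v$. The source feeds the versions alive at time $0$ through edges of infinite capacity. A version born at time $t>0$ receives an edge of capacity $\beta$ from the version of each helper alive at $t$. A collector is joined by edges of infinite capacity to the current versions of its $k$ nodes.

**Definition 1 (Lifetime).** The lifetime $\tau_B$ of a file of size $B$ is the first time at which some collector has min-cut less than $B$.

By the cut-set bound, no code serves all collectors at time $\tau_B$. Proposition 8 gives codes that serve them until then.

The *helper graph* is the undirected graph that joins $v$ to every node of $S_v$.

**Definition 2 (Admissible system).** Let $0<\theta\le1$. A DSS is $(d,\theta)$-*admissible* if:

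1. its helper graph is connected, and it is *balanced*, meaning $|D_v|=d_v$ for all $v$;
2. $d\le d_v\le d^2$ and $\alpha_v=\theta d_v\beta$ for all $v$;
3. every ball of radius $d^{20}$ in the helper graph has at most $\exp(d^{1/200})$ nodes.

Storage proportional to repair degree is the setting of the tradeoff curve plotted in [1], and $\theta=1$ is its MBR point. Condition 3 is automatic when $d\ge(\ln n)^{200}$. Write $A=\sum_v\alpha_v$, and let $A_k$ be the sum of the $k$ smallest $\alpha_v$.

**Example 3.** In the *ring*, $S_v=\{v-1,\dots,v-d\}$ modulo $n$ and $\alpha_v=\alpha=\theta d\beta$. It is admissible for large $d$ and every $n>d$. In the order $1,2,\dots,k$, only the first $d$ terms of the cut are nonzero. Hence $\mathcal C\le d\alpha$, however large $n$ and $k$ are.

## III. Main Results

Put
$$B^*=\Big(1-\frac\theta2\Big)A_k,\qquad T^*=\exp\Big(d^{1/200}\big\lceil n/d^{20}\big\rceil\Big).$$
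We always have $T^*\ge\exp(n^{1/4000})$. For fixed $d$ we have $T^*=\exp(\Omega(n))$.

**Theorem 4.** For every $\varepsilon>0$ there is $d_0$ with the following property. In every $(d,\theta)$-admissible DSS with $d\ge d_0$, and for every $k$, the file size $B=B^*-\varepsilon A$ satisfies
$$\Pr(\tau_B\le T^*)\le 1/T^*.$$

The converse does not need admissibility.

**Theorem 5.** In every DSS of Section II:

1. if $\varepsilon>0$ and $B\ge(1+\varepsilon)\overline{\mathcal C}$, then $\mathbb E\tau_B\le2(1+1/\varepsilon)\ln(2n)$;
2. if $B>\mathcal C$, then $\mathbb E\tau_B\le kn^{k-1}$.

The two theorems meet in the following cases.

**Theorem 6.** For every $\varepsilon\in(0,1)$ there is $d_1$ with the following property. Consider a $(d,\theta)$-admissible DSS with $d\ge d_1$, and suppose that either

- $k=n-1$, or
- all $d_v$ equal $d$, $n\ge\exp(d^{1/100})$, and $k$ is arbitrary.

Then $|\overline{\mathcal C}-B^*|\le\varepsilon A/2$. A file of size $B^*-\varepsilon A$ outlives $T^*$ with probability at least $1-1/T^*$. A file of size $B^*+\varepsilon A$ has expected lifetime $O(\varepsilon^{-1}\log n)$.

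Write $\Delta=\sum_vd_v$. For $k=n-1$, the tradeoff under random failures is therefore, up to factors $1+o(1)$ as $d\to\infty$,
$$\alpha_v=\frac{Bd_v}{(1-\theta/2)\Delta},\qquad \beta=\frac{B}{\theta(1-\theta/2)\Delta}.$$

- The MBR point, $\theta=1$, has $\beta=2B/\Delta$ and $\alpha_v=2Bd_v/\Delta$.
- The MSR end, $\theta\to0$, has $A_k=B$.

For equal degrees this is, to first order, the tradeoff of the homogeneous system in which all $n-1$ nodes help with the same total repair bandwidth.

**Example 7.** Fix $\rho\in(0,1)$ and consider the ring with $k\ge\rho n$. Apply Theorem 4 with $\varepsilon=\rho/4$ and a fixed large $d$. A file of size
$$B=k\alpha/4\ \ge\ \frac{k}{4d}\,\mathcal C$$
lasts for time $\exp(\Omega(n))$ with probability $1-\exp(-\Omega(n))$.

The factor $\Theta(k)$ cannot be improved for identical nodes with $\alpha\le d\beta$, because then $\mathcal C\ge\alpha$ and $B\le k\alpha$. By Theorem 5(2), the exponent of the lifetime is optimal up to a factor $O(\log n)$.

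The codes need no knowledge of future failures.

**Proposition 8.** Let $B$, $\beta$ and all $\alpha_v$ be positive integers. Let every stored or transmitted packet be a uniformly random $\mathbb F_q$-linear combination of the packets available to the node forming it, with coefficients known to the collectors. Along any sequence of $N$ failures, the probability that some collector fails to decode before $\tau_B$ is at most $2^n(N+1)(2N+1)B/q$.

In particular, packets of $O(n+\log B)$ bits realize Theorem 4 with total failure probability $O(1/T^*)$.

## IV. Proof of Theorem 4

We define a flow by a local rule that is conserved only in expectation. We then show that its errors across any cut are a small fraction of the flow on that cut. Rare bad regions are handled by a Peierls argument, as in the study of maximal flows in random media [12].

Put
$$m=d^{1/100},\qquad \delta=1/m,\qquad L=m^{25},\qquad I=[\delta,m].$$
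Throughout, $d$ is sufficiently large, and both $c>0$ and the constants in $O(\cdot)$ are absolute. We prove the theorem with $\varepsilon=O(m^{-1/2})$.

If $\theta<m^{-1/2}$, decrease $\beta$ until $\theta=m^{-1/2}$. This only decreases min-cuts, and it changes $B^*$ by at most $A/\sqrt m$. So assume $\theta\ge m^{-1/2}$, and scale so that $\beta=1$. Then $\alpha_v=\theta d_v$ and $\delta\Delta\le A/\sqrt m$.

Extend each $\Pi_v$ to the whole real line, and measure the lengths of versions in this extension. A version is *proper* if its length is at least $\delta$. An *arc* is a pair $(u,w)$ with $u\in S_w$.

### A. A flow that is conserved in expectation

Define $s$ by $1-e^{-s}=\theta-2\delta$, so that $s\le\ln m$. Let $(u,w)$ be an arc and let $w$ fail at time $t$. Let $\ell$ be the length of the new version of $w$. Let $h$ and $a$ be the age and the remaining life of the current version of $u$. Set
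$$f_{uw}(t)=\mathbf 1\big[h>\delta,\ a<\min\{\ell-\delta,s\}\big]+m^{-2}\ell\,\mathbf 1\big[\ell\in I,\ a+h\in I\big].$$
The first term passes a packet to a newcomer that will outlive the helper. It imitates the packet shared by two nodes in the repair-by-transfer code of [11]. The second term puts a little flow on almost every edge.

Let $\mu_{uw}$ be the measure with an atom of mass $f_{uw}(t)$ at each such $t$. Call an atom *heavy* if both versions have length in $I$. The following facts are immediate.

- We have $f_{uw}\le1+\delta$, and a heavy atom has mass at least $m^{-3}$.
- Positive mass requires both versions to be proper. So any unit interval has mass at most $2m$.
- The value $f_{uw}(t)$ is determined by $\Pi_u$ and $\Pi_w$ on $[t-m,t+m]$.
- All the $\mu_{uw}$ are stationary, with a common mean density $\varphi\le2$.

**Lemma 9.** There are identically distributed, stationary, right-continuous processes $x_v\ge0$, with $x_v(t)$ determined by $\Pi_v$ on $[t-m,t+m]$, that have the following properties.

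1. The process $x_v$ vanishes on versions that are not proper and is 2-Lipschitz between failures. At each failure time, $x_v(t-)=0$.
2. If $a$ is the remaining life of $v$ at time $t$, then $\min\{1-e^{-a},\theta\}-4\delta\le x_v(t)\le\theta-\delta$.
3. Let $u\in S_v$ and $w\in D_v$. At each failure time $t$ of $v$ we have $\mathbb E[f_{uv}(t)\mid\Pi_v]=x_v(t)$. Moreover,
$$\mathbb E[\mu_{uv}\mid\Pi_v]-\mathbb E[\mu_{vw}\mid\Pi_v]=dx_v .$$

*Proof.* Put $p=\int_I ye^{-y}\,dy$. The age and the remaining life of a helper are independent exponential variables, and their sum has density $ye^{-y}$. So, given $\Pi_v$, a version of $v$ of length $\ell$ receives from each helper the expected amount
$$g(\ell)=e^{-\delta}\big(1-e^{-\min\{(\ell-\delta)^+,s\}}\big)+m^{-2}p\,\ell\,\mathbf 1[\ell\in I].$$

A dependent fails at rate one, and its new version has exponential length. So, when $v$ has age $h$ and remaining life $a$, it sends to each dependent at the expected rate
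$$\mathbf 1[h>\delta,\ a<s]\,e^{-a-\delta}+m^{-2}p\,\mathbf 1[a+h\in I].$$
The integral of this rate over a version of length $\ell$ is exactly $g(\ell)$.

Define $x_v(t)$ as the integral of this rate from $t$ to the next failure of $v$. Locality and parts 1 and 3 follow. For part 2, note that $x_v\le g\le\theta-\delta$ and that
$$x_v(t)\ge e^{-\delta}\big(1-e^{-\min\{(a-\delta)^+,s\}}\big).\qquad\blacksquare$$

We separate the slow and fast fluctuations of $\mu_{uw}$ by setting
$$\kappa_{uw}(t)=\frac{\mu_{uw}((t-L,t])}{L}-\varphi,\qquad G_{uw}(t)=\int_{(t-L,t]}\Big(1-\frac{t-y}{L}\Big)\mu_{uw}(dy)-\frac{\varphi L}{2}.$$
Then $|\kappa_{uw}|\le3m$, $|G_{uw}|\le4mL$, and
$$\mu_{uw}=(\varphi+\kappa_{uw})\,dt+dG_{uw}.\tag{1}$$
Put
$$R_v=\sum_{u\in S_v}G_{uv}-\sum_{w\in D_v}G_{vw},\qquad \bar x=\mathbb Ex_v(0).$$
Balance, Lemma 9(3) and integration by parts give
$$\mathbb E[R_v(t)\mid\Pi_v]=d_v\Big(x_v(t)-\frac1L\int_{t-L}^tx_v(y)\,dy\Big).\tag{2}$$

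### B. Good boxes

For an integer $j$, *slot* $j$ is the interval $[j,j+1)$. A *box* is a pair $(v,j)$. Two boxes are adjacent if their slots differ by at most one and their nodes are equal or adjacent in the helper graph.

Call $(v,j)$ *regular* if all of the following hold.

- **(R1)** Every version of $v$ that meets slot $j$ has length at most $m$.
- **(R2)** For each $u\in S_v$, the measure $\mu_{uv}$ has a heavy atom in $[j-m,j)$.
- **(R3)** At each failure time $t$ of $v$ in slot $j$, we have $\sum_{u\in S_v}f_{uv}(t)\le\alpha_v$, and at least $d_v/10$ helpers of $v$ do not fail in $[t,t+2]$.
- **(R4)** Suppose a proper version of $v$ is born at a time $t$ in slot $j$. Then the previous proper version died at a time $t'\ge t-1$. Moreover, at least $\delta^2d_v/20$ dependents fail once in $(t'-\delta,t'-\delta/2)$, once in $(t+\delta/2,t+\delta)$, and at no other time in $(t'-\delta,t+2\delta)$.
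- **(R5)** For all $t$ in slot $j$ and all $u\in S_v$,
$$|\kappa_{uv}(t)|\le m^{-7},\qquad |R_v(t-)-d_v(x_v(t-)-\bar x)|\le m^{-7}d_v .$$

A box is *good* if every box within distance two of it is regular. Otherwise it is *bad*. Whether $(v,j)$ is good depends only on the nodes within distance three of $v$ and the times within $2L$ of $j$.

**Lemma 10.** Each box is bad with probability at most $e^{-cm}$.

*Proof.* Union bounds over polynomially many events in $m$ are harmless, so it suffices to treat each condition for one box. We use the bounded differences inequality [14]. It states that a function of independent variables, which changes by at most $c_i$ when the $i$th variable changes, deviates from its mean by $\lambda$ with probability at most $2\exp(-2\lambda^2/\sum c_i^2)$.

Condition (R1) fails with probability at most $2e^{-m/3}$.

For (R2), suppose that $v$ fails in slots $i$ and $i+2$ but not in slot $i+1$. Suppose also that $u$ fails in slots $i-1$ and $i+1$ but not in slot $i$. Then slot $i$ contains a heavy atom. This pattern has constant probability, and there are $\Omega(m)$ independent trials.

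Except with probability $e^{-cm}$, node $v$ fails at most $m$ times in $[j-1,j+1]$. Condition on such a $\Pi_v$. This gives $t'\ge t-1$ in (R4). The three sums in (R3) and (R4) now have $d_v$ independent bounded terms. Their means per term are respectively at most $\theta-\delta$, equal to $e^{-2}$, and at least $(\delta/2)^2e^{-1-3\delta}\ge\delta^2/12$. So these conditions fail with probability at most $\exp(-cd\delta^4)$.

For (R5), first drop the conditioning. The quantities $\mu_{uv}((j-L,j])$ and $\int_{j-L}^jx_v$ depend on $O(L)$ slots of the failure processes. Changing one slot changes each by $O(m^2)$. So each is within $m^{-8}L$ of its mean, except with probability $\exp(-cLm^{-20})$. Moving the endpoint from $j$ to another time in the slot changes each by $O(m)$. This proves the bound on $\kappa_{uv}$, and shows that the time average in (2) is $\bar x+O(m^{-8})$.

Condition on $\Pi_v$ again. Take a grid of mesh $m^{-9}$ on $[j,j+1]$ and add the failure times of $v$ to it. Each of the two sums defining $R_v$ has $d_v$ independent terms bounded by $4mL$. So at every grid point, $R_v(t)$ and $R_v(t-)$ are within $m^{-8}d_v$ of their conditional means, except with probability $\exp(-cm^{32})$.

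By the Poisson tail bound, we may also assume that the dependents of $v$ fail at most $2m^{-9}d_v$ times between consecutive grid points. By (1), $R_v$ then varies by $O(m^{-8}d_v)$ between those points, and so does the right side of (2). This proves (R5). $\blacksquare$

Let $\mathcal E$ be the following event: in every connected set $Q$ of at least $n$ boxes with slots in $[0,T^*+1]$, at most $d^{-4}|Q|$ boxes are bad.

**Lemma 11.** $\Pr(\mathcal E)\ge1-(T^*)^{-2}$.

*Proof.* The region on which a box depends meets the regions of at most $d^{13}$ boxes. So a set $Q$ that violates $\mathcal E$ contains $r=\lceil|Q|/d^{17}\rceil$ bad boxes with disjoint regions.

Traverse a spanning tree of $Q$ by a walk of length less than $2|Q|$. Split the walk into $r$ nearly equal pieces and mark the first box of each. Consecutive marks are within distance $d^{20}$ of each other, and every box of $Q$ is within distance $d^{20}$ of a mark.

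By condition 3 of Definition 2, a ball of boxes of this radius has at most $H=e^{2\sqrt m}$ elements. There are at most $n(T^*+2)H^r$ choices of marks. Given the marks, there are at most $\binom{\lfloor rH\rfloor}{r}\le(eH)^r$ choices of the $r$ boxes. So the probability for a given $r$ is at most
$$n(T^*+2)\,(eH^2e^{-cm})^r\le n(T^*+2)\,e^{-cmr/2}.$$
Sum over $r\ge r_0=\lceil n/d^{17}\rceil$. Both $n$ and $T^*$ are at most $e^{r_0\sqrt m}$, so the lemma follows. $\blacksquare$

### C. From a cut to step functions

Fix a time $T\in(0,T^*+1]$ at which no node fails. Fix a collector on a set $K$ at time $T$, and a cut of finite value $\Gamma$ between the source and this collector.

Label a version $1$ if its $Out$ vertex is on the collector's side, and $0$ otherwise. Let $\Gamma_0$ be the total storage of the initial versions labelled $1$. Then
$$\Gamma-\Gamma_0\ge\sum\min\{\alpha_w,\ \text{number of its helper versions labelled }0\},\tag{3}$$
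where the sum is over the non-initial versions labelled $1$, and $w$ denotes the node of the version.

Given step functions $(z_v)_{v\in V}$, call a box $(v,j)$ *touched* if one of the following holds:

- $j\in\{0,\lfloor T\rfloor\}$;
- $z_v$ jumps in slot $j$;
- $z_v$ differs from $z_u$ somewhere in slot $j$, for a neighbor $u$ of $v$.

**Lemma 12.** There are right-continuous integer-valued step functions $z_v$, vanishing outside $[0,T)$, with the following properties.

1. All jumps are $\pm1$. They occur only at $0$, at $T$, or at births of proper versions of $v$.
2. On every arc, $|z_w-z_u|\le1$. If $z_w-z_u=1$ at an atom of $\mu_{uw}$ of positive mass, then the versions of $w$ and $u$ at that time have labels $1$ and $0$ respectively.
3. The value $z_v(0)$ is the label of the initial version. Also $z_v(T-)\in\{0,1\}$, and it equals $1$ if $v\in K$ and the current version of $v$ is proper.
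4. Every connected component of the set of touched boxes has at least $n$ boxes.

*Proof.* For $0\le t<T$, let $y_v(t)$ be the label of the latest version of $v$, born by time $t$, that is initial or proper. Put $y_v=0$ elsewhere. These functions satisfy properties 1–3.

For a component $Q$ of the boxes touched by $y$, let $y_v^Q(t)$ be the sum of the jumps of $y_v$ that occur by time $t$ in boxes of $Q$. Thus $y=\sum_Qy^Q$.

Fix an arc $(u,w)$. Those of the boxes $(u,j)$ and $(w,j)$ that are touched lie in a single component, which we call $Q_j$ if it exists. We claim that throughout slot $j$,
$$y_w^Q-y_u^Q=(y_w-y_u)\,\mathbf 1[Q=Q_j].\tag{4}$$
Both sides have the same jumps within the slot. Suppose that $y_w(j-)\ne y_u(j-)$. Then at time $j$ either the difference persists or one of the two functions jumps, so $Q_j=Q_{j-1}$. Hence (4) follows by induction on $j$.

Let $Q$ be a component with fewer than $n$ boxes. It misses some node $v_0$, so $y^Q_{v_0}\equiv0$. For $t\ge T$, equation (4) and connectivity then give $y^Q_v(t)=0$ for every $v$.

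Let $z$ be the sum of $y^Q$ over the components with at least $n$ boxes. It vanishes outside $[0,T)$. By (4), it keeps exactly those jumps and differences of $y$ that lie in these components. Slots $0$ and $\lfloor T\rfloor$ lie entirely in such components, so all jumps at $0$ and $T$ are kept. Properties 1–4 follow. $\blacksquare$

### D. A lower bound for every cut

**Lemma 13.** On the event $\mathcal E$, every cut as above satisfies
$$\Gamma\ge\sum_{v\in K}d_vx_v(T)-O(\delta\Delta).$$

*Proof.* Take $z$ from Lemma 12. Let $F^+$ and $F^-$ be the total mass, over all arcs $(u,w)$, of the atoms at which $z_w-z_u$ equals $+1$ and $-1$ respectively. Put $F=F^++F^-$. We also use four counts:

- $W$ is the number of heavy atoms at which $z_w\ne z_u$, so that $W\le m^3F$;
- $J$ is the number of jumps, where a jump of $z_v$ is counted $d_v$ times;
- $Y$ is the number of pairs (arc, slot) in which $z_w\neq z_u$ at some time;
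- $b$ is the number of touched boxes that are bad.

*Step 1: bounding $J$.* Consider a jump of $z_v$ at a time $t\in[2,T-2]$ in a good box. Take a dependent $w$ as in (R4), with consecutive failure times $t_1<t<t_2$. Say that the jump is *linked* to $(w,t_1,t_2)$.

The time $t$ is the only jump of $z_v$ in $(t_1,t_2]$, so $z_v(t_1)\ne z_v(t_2)$. The atoms of $\mu_{vw}$ at $t_1$ and $t_2$ are heavy, by (R4) and (R1).

Now fix a triple $(w,t_1,t_2)$ to which $\nu\ge1$ jumps are linked. They belong to distinct helpers of $w$, so $\nu\le d_w$. There are two cases.

- If $z_w(t_1)=z_w(t_2)$, then each of these $\nu$ helpers gives an atom counted by $W$, at $t_1$ or at $t_2$.
- Otherwise, by (R3), at least $d_w/10$ helpers $u$ do not fail in $[t_1,t_2]$. Each has $z_u(t_1)=z_u(t_2)$, and its atoms at both times are heavy by (R1). So each gives an atom counted by $W$.

In both cases the triple accounts for at least $\nu/10$ such atoms, and each atom belongs to at most two triples. Each jump under consideration is linked to at least $\delta^2d_v/20$ triples. These jumps therefore contribute at most $400m^2W$ to $J$.

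Any box contains $O(m)$ jumps. Adding the jumps near $0$ and $T$ and those in bad boxes gives
$$J=O(m^2W+m\Delta+md^2b).\tag{5}$$

*Step 2: bounding $Y$ and $b$.* Suppose that $z_w\ne z_u$ somewhere in slot $j$ and that $(w,j)$ is good. Take the heavy atom given by (R2). Either $W$ counts this atom, or one of $z_w,z_u$ jumps between it and time $j+1$. Each node $v$ lies on $2d_v$ arcs, so
$$Y=O(mW+mJ+d^2b).\tag{6}$$

There are at most $2n+J+2Y$ touched boxes. By Lemma 12(4) and the event $\mathcal E$,
$$b\le d^{-4}(2n+J+2Y).$$
Combining this with (5), (6) and $W\le m^3F$ gives
$$J+Y=O\big(m^6(F+\Delta)\big),\qquad d^3b\le\delta(F+\Delta).\tag{7}$$

*Step 3: the flow across the cut.* We have
$$F^+-F^-=\sum_{(u,w)}\int(z_w-z_u)\,d\mu_{uw}.$$
Substitute (1). The terms containing $\varphi$ cancel, because balance gives $\sum_{(u,w)}(z_w-z_u)=0$ at every time. Write $\partial z_v(t)=z_v(t)-z_v(t-)$. Summation by parts gives
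$$F^+-F^-=\sum_{(u,w)}\int(z_w-z_u)\,\kappa_{uw}\,dt-\sum_v\sum_t\partial z_v(t)\,R_v(t-).$$

Replace $\kappa_{uw}$ by $0$ and $R_v(t-)$ by $d_v(x_v(t-)-\bar x)$. By (R5), the total error in good boxes is at most $m^{-7}(Y+J)$. In a bad box the error is $O(d^2m^2L)$, which is at most $d^3$. By (7), the whole error is $O(\delta)(F+\Delta)$.

The constant $\bar x$ cancels, since the jumps of each $z_v$ sum to zero. Also $x_v(t-)=0$ at every jump other than those at $0$ and $T$. Hence
$$F^+-F^-=\sum_vd_v\big(z_v(T-)x_v(T)-z_v(0)x_v(0)\big)+O(\delta)(F+\Delta).$$
Put $X=\sum_{v\in K}d_vx_v(T)$. Lemma 9(1), Lemma 9(2) and Lemma 12(3) give
$$F^+-F^-\ge X-\Gamma_0-O(\delta)(F+\Delta).\tag{8}$$

*Step 4: comparison with the cut value.* Consider a version born in a good box. By (R3), Lemma 12(2) and $f\le1+\delta$, its contribution to $F^+$ is at most $1+\delta$ times its term in (3). A bad touched box contributes at most $2md^2$. Therefore
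$$F^+\le(1+\delta)(\Gamma-\Gamma_0)+\delta(F+\Delta).\tag{9}$$

If $\Gamma\ge\Delta$, there is nothing to prove, because $X\le\Delta$. Otherwise (9) gives $F=O(\Delta+F^-)$. Then (8) and (9) give
$$(1+\delta)\Gamma\ge X+(1-O(\delta))F^--O(\delta\Delta),$$
which proves the lemma. $\blacksquare$

### E. Completion of the proof

Let $B=B^*-c_1\delta\Delta$, where $c_1$ is a large absolute constant. On the event $\tau_B\le T^*$, choose a collector $K$ whose min-cut at time $\tau_B$ is less than $B$. Make this choice using only the history up to $\tau_B$.

By the strong Markov property, given this history, the remaining lives $a_v$ are independent exponential variables. Each $1-e^{-a_v}$ is then uniform on $[0,1]$. So
$$X'=\sum_{v\in K}d_v\min\{1-e^{-a_v},\theta\}$$
has conditional mean $(1-\theta/2)\sum_{v\in K}\alpha_v\ge B^*$.

Since $d_v\le n\le\Delta/d$, its conditional variance is at most $\Delta^2/d$. By Chebyshev's inequality, $X'\ge B^*-\delta\Delta$ with conditional probability at least $1/2$.

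Suppose that this inequality and $\mathcal E$ both hold. Apply Lemma 13 with $T\downarrow\tau_B$, and use Lemma 9(2). The min-cut of $K$ is then at least $B^*-O(\delta\Delta)$, which is a contradiction for large $c_1$. Therefore
$$\tfrac12\Pr(\tau_B\le T^*)\le\Pr(\mathcal E\text{ fails})\le(T^*)^{-2}.$$
Since $\delta\Delta\le A/\sqrt m$, Theorem 4 follows. $\blacksquare$

## V. Analysis of Theorems 5 and 6

*Proof of Theorem 5.* The cut is that of [1], [2]. Averaging over the order of last failures is also used in [7].

Suppose that every node of a set $K$, with $|K|\ge k$, has failed. Let $\pi$ be the order of their last failures. Put the $Out$ vertices of their current versions on the collector's side, and put each corresponding $In$ vertex on its cheaper side. Put all other vertices of versions on the source side. This cut has value $\operatorname{cut}(\pi)$, and it separates the source from every collector inside $K$.

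For part 1, let $K$ attain $\overline{\mathcal C}$. In a window of length $\ln(2n)$, all nodes of $K$ fail with probability at least $1/2$. Given this event, $\pi$ is uniform. By Markov's inequality, $\operatorname{cut}(\pi)<B$ with conditional probability at least $\varepsilon/(1+\varepsilon)$. Disjoint windows are independent, which gives the bound.

For part 2, each block of $k$ successive failures equals a fixed minimizing sequence with probability $n^{-k}$. A block has expected duration $k/n$. $\blacksquare$

*Proof of Theorem 6.* In a uniform order of $K$, the number of helpers that precede $v$ is uniform on $\{0,\dots,|S_v\cap K|\}$. So the average term of $v$ is at least
$$e_v=\frac1{d_v+1}\sum_{j=0}^{d_v}\min\{\alpha_v,j\beta\},$$
with equality when $S_v\subseteq K$. It is always at most $\alpha_v$.

The function $y\mapsto\min\{\alpha_v,y\beta\}$ is increasing and concave. Its integral over $[0,d_v]$ is $d_v(1-\theta/2)\alpha_v$. Comparison with the right-endpoint sum and the trapezoid sum gives
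$$(1-1/d)(1-\theta/2)\alpha_v\le e_v\le(1-\theta/2)\alpha_v.$$
Hence $\overline{\mathcal C}\ge B^*-A/d$.

If $k=n-1$, take $K=V$. Since $\max_v\alpha_v\le A/d$, we get $\overline{\mathcal C}\le B^*+A/d$.

In the second case we build $K$ by growing balls. Choose a node outside the current $K$, and consider balls around it in the graph induced on $V\setminus K$. By condition 3 of Definition 2, there is a radius $r\le d^{20}-1$ at which passing to radius $r+1$ multiplies the size by at most $1+d^{-19}$. Add the ball of radius $r+1$ to $K$. All neighbors of the inner ball now lie in $K$. Repeat until $|K|\ge k$.

At the end, $|K|\le k+\exp(d^{1/200})$, and at most $d^{-19}n$ nodes of $K$ have a helper outside $K$. Therefore
$$\overline{\mathcal C}\le B^*+\Big(\frac{\exp(d^{1/200})}{n}+d^{-19}\Big)A .$$

In both cases $|\overline{\mathcal C}-B^*|\le\varepsilon A/2$ for large $d$. Since $\overline{\mathcal C}\le A$, we have $B^*+\varepsilon A\ge(1+\varepsilon/2)\overline{\mathcal C}$. Theorems 4 and 5 give the two lifetime statements. $\blacksquare$

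*Proof of Proposition 8.* This is the standard argument for random linear network coding [13]. Fix a collector with min-cut at least $B$. Replace each edge of integer capacity by parallel unit edges. Menger's theorem gives $B$ edge-disjoint paths from the source to the collector.

Routing along these paths shows that some $B\times B$ minor of the collector's matrix is a nonzero polynomial in the coding coefficients. Its degree is at most $(2N+1)B$. By the Schwartz–Zippel lemma, it vanishes with probability at most $(2N+1)B/q$. There are at most $2^n(N+1)$ collectors to consider.

For the statement about packet length, take $N=\lceil2nT^*\rceil$. More than $N$ failures occur by time $T^*$ with probability at most $1/T^*$, and $\log T^*=O(n)$. $\blacksquare$

**Remark 14.** Neither part of condition 1 in Definition 2 can simply be dropped.

- Without balance, let all nodes have degree $d$ and draw their helpers from one set of $d+1$ nodes. Once every node has failed, all data derive from the initial contents of that set. At most $(d+1)\alpha$ packets survive.
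- Without connectivity, take disjoint rings of a fixed size $n_0\gg d$. Each ring meets its worst order within time $O(\log n)$ with high probability. After that, at most $(d/n_0)A$ packets survive in total.

## VI. Conclusion

The capacity formula of [1] describes what survives every failure sequence, and hence what survives forever. For admissible systems of large degree under independent failures, a file of size about $(1-\theta/2)A_k$ survives for a very long time. In the cases of Theorem 6 this is the sharp threshold, and it equals the averaged form of that formula up to $o(A)$.

The degree required by the proof is very large, and we have not optimized the exponents. We do not know whether the growth condition is necessary. The exact threshold also remains open for small degrees, for unbalanced systems, and for general $k$ outside Theorem 6.
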